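\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\calA{\mathcal{A}}
\def\calL{\mathcal{L}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\Postk{\textnormal{Post}_{\calA,\alpha,k}(\varepsilon)}
\def\Bern{\textnormal{Bern}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\title{Exact Privacy Amplification by Bernoulli Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private algorithm leaks less when we publish samples from the model it
outputs and keep the model hidden. In this paper, we determine exactly how much
less, under R\'enyi differential privacy, when the model is a $d$-dimensional
Bernoulli distribution and $k$ samples are published. Imola and Chaudhuri
expressed the answer as an optimization problem in exponentially many variables,
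and conjectured that randomized response between two opposite corners of the
parameter cube solves it. We prove this conjecture for all values of the
parameters, and we show that there is no other worst case. The result is a formula
with $dk+1$ terms, from which we derive the precise rate at which amplification
vanishes as $dk$ grows. Our theorem extends to every sampling operation dominated
by a symmetric pair of distributions, and to lower R\'enyi orders.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DR14} limits the influence of any one record on the
output of a learning algorithm, and it pays for this limit with noise. Many
pipelines contain further randomness that was put there for other reasons.
Privacy amplification results turn this randomness into a better guarantee. Well
known instances are amplification by subsampling~\cite{BBG18} and by
iteration~\cite{FMTT18,BBGG19}.

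Imola and Chaudhuri~\cite{IC21} introduced another instance, motivated by Bayesian
inference and by the sparsification of neural networks. A black-box algorithm with
$(\alpha,\varepsilon)$-R\'enyi differential privacy outputs $\theta\in[c,1-c]^d$,
and only $k$ samples from the product Bernoulli distribution with mean $\theta$ are
published. Their main theorem says that, for one sample, the worst case can be
found among algorithms supported on the $2^d$ corners of the cube. This leaves an
optimization problem of exponential size. On numerical evidence, they conjectured
that two opposite corners with symmetric weights are always worst. Later work on
the contraction of R\'enyi divergence~\cite{GSOS25,VEG26} supplies upper bounds for
general channels, but to our knowledge the conjecture has remained open.

We make three contributions. First, in Section~\ref{sec:exact}, we prove the
conjecture for every $d,k,c,\alpha$ and $\varepsilon$, and we identify all
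worst-case pairs of distributions. Second, in the same section, we show that the
phenomenon is not special to independent coins. The same bound holds for any
operation dominated by a symmetric pair of distributions, such as dependent coin
flips or Gaussian sampling with a bounded mean, and it holds at all orders
$1<\beta\le\alpha$ at once. Third, in Section~\ref{sec:bounds}, we use the formula
to measure the amplification. In particular, the gain in $\varepsilon$ has order
exactly $(4c(1-c))^{dk/2}/\sqrt{dk}$. Section~\ref{sec:valid} checks our
calculations in a case that can be done by hand.

\section{Preliminaries}

We use the setting and notation of~\cite{IC21}, which we recall here. All spaces
are standard Borel. For a randomized operation $K$, we write $K(\theta)$ for its
output distribution on input $\theta$, and $K(P)$ for its output distribution when
the input is drawn from $P$.

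\paragraph{Bernoulli Sampling Process}
Fix $0<c<\frac12$. Keeping the biases away from $0$ and $1$ is necessary, since a
coin with bias $0$ or $1$ reveals its bias.

\begin{defn} ($B_k$):
On input $\theta\in[c,1-c]^d$, the operation $B_k$ outputs $dk$ independent bits,
of which $k$ have distribution $\Bern(\theta_i)$ for each $i=1,\dots,d$.
\end{defn}

\paragraph{R\'enyi Divergence and R\'enyi DP}
For $1<\alpha<\infty$, the R\'enyi divergence is
$R_\alpha(P,Q)=\frac1{\alpha-1}\log\int dP^\alpha\,dQ^{1-\alpha}$. For an algorithm
$A$, let $\varepsilon_A(\alpha)$ be the supremum of $R_\alpha(A(D),A(D'))$ over
neighboring databases $D,D'$. Then $A$ satisfies $(\alpha,\varepsilon)$-R\'enyi
differential privacy (RDP) if $\varepsilon_A(\alpha)\le\varepsilon$~\cite{Mir17}.
Binary randomized response with error probability $p$ has privacy level
\[
 r_\alpha(p)=\frac1{\alpha-1}\log\left(p^\alpha(1-p)^{1-\alpha}+(1-p)^\alpha p^{1-\alpha}\right).
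\]
This function decreases strictly from $\infty$ to $0$ on $(0,\frac12]$. Throughout,
$p$ and $t$ are determined from $\alpha$ and $\varepsilon\ge0$ by
\begin{equation}\label{eq:pt}
 r_\alpha(p)=\varepsilon,\qquad 0<p\le\tfrac12,\qquad t=1-2p .
\end{equation}

\paragraph{Problem Setup}
We want the best guarantee for the samples that follows from the guarantee for
$\theta$ alone.

\begin{defn} ($\Postk$):
Let $\calA$ be the family of all algorithms with output in $[c,1-c]^d$. The
{\bf amplification function} is
\[
 \Postk=\sup_{A\in\calA,\ \varepsilon_A(\alpha)\le\varepsilon}\varepsilon_{B_k(A)}(\alpha).
\]
\end{defn}

Call a pair of distributions $(P,Q)$ \emph{feasible} if
$R_\alpha(P,Q)\le\varepsilon$ and $R_\alpha(Q,P)\le\varepsilon$. The neighbor
relation is symmetric, so an $(\alpha,\varepsilon)$-RDP algorithm maps neighbors to
a feasible pair. Conversely, a feasible pair defines such an algorithm: output a
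draw from $P$ on one fixed database, and a draw from $Q$ on all others. Hence
\begin{equation}\label{eq:pairs}
 \Postk=\sup_{(P,Q)\textnormal{ feasible}}R_\alpha(B_k(P),B_k(Q)).
\end{equation}

\section{Exact Amplification}\label{sec:exact}

In this section, we solve~\eqref{eq:pairs} and then state the more general theorem
behind the solution. All proofs appear in Appendix~\ref{app:proofs}.

\paragraph{Amplification by Bernoulli Sampling}
A natural way to survive the sampling noise is to use only two parameters, placed
as far apart as possible. We call $(P,Q)$ \emph{antipodal} if, for some corner
$z\in\{c,1-c\}^d$,
\[
 P=(1-p)\,\delta_z+p\,\delta_{\one-z},\qquad Q=p\,\delta_z+(1-p)\,\delta_{\one-z},
\]
where $\delta_z$ is the point mass at $z$ and $\one=(1,\dots,1)$. Antipodal pairs
are feasible by~\eqref{eq:pt}. The following theorem shows that they are precisely
the worst cases.

\begin{theorem}\label{thm:main}
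Let $d,k\ge1$, $0<c<\frac12$, $\alpha>1$ and $\varepsilon\ge0$. Put $n=dk$ and
$w_j=c^j(1-c)^{n-j}$. Then
\begin{equation}\label{eq:main}
 \Postk=\frac1{\alpha-1}\log\sum_{j=0}^n\binom nj
 \big(pw_j+(1-p)w_{n-j}\big)^\alpha\big((1-p)w_j+pw_{n-j}\big)^{1-\alpha}.
\end{equation}
If $\varepsilon>0$, a feasible pair on $[c,1-c]^d$ attains the supremum
in~\eqref{eq:pairs} if and only if it is antipodal.
\end{theorem}

Imola and Chaudhuri~\cite{IC21} proved that the right side of~\eqref{eq:main} is a
lower bound, and equality is their conjecture. Evaluating it takes one monotone
root search for $p$ and a sum of $dk+1$ terms, in place of an optimization over
$2^{d+1}$ variables. The formula also shows that dimension and number of samples
matter only through their product.

Theorem~\ref{thm:main} implies the corner reduction of~\cite{IC21} for every $k$.
That reduction is also stated there for $k\ge2$, but its proof uses the claim
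(their Lemma~2) that $B_k(\theta)$ is a mixture of the $B_k(z)$ over corners $z$.
The claim fails for $d=1$, $k=2$, $\theta=\frac12$: the two bits differ with
probability $\frac12$, against $2c(1-c)$ at either corner. Our proof does not use
it.

\paragraph{Amplification Under a Symmetric Dominating Pair}
The formula rests on a single property of $B_k$, which is an instance of
Blackwell's comparison of experiments~\cite{Bla53}.

\begin{defn}\label{def:dom} (Symmetric Dominating Pair):
A pair of distributions $(W_+,W_-)$ is {\bf symmetric} if some measurable
involution of the underlying space exchanges $W_+$ and $W_-$. It {\bf dominates} an
operation $K$ if, for all inputs $\theta,\theta'$, there is a randomized map $S$
with $S(W_+)=K(\theta)$ and $S(W_-)=K(\theta')$.
\end{defn}

\begin{theorem}\label{thm:general}
Let $K$ be dominated by a symmetric pair $(W_+,W_-)$. For every
$(\alpha,\varepsilon)$-RDP algorithm $A$ with output in the domain of $K$, and every
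$1<\beta\le\alpha$,
\begin{equation}\label{eq:general}
 \varepsilon_{K(A)}(\beta)\le R_\beta\big((1-p)W_++pW_-,\ pW_++(1-p)W_-\big).
\end{equation}
If $W_\pm=K(\theta_\pm)$ for two inputs $\theta_\pm$, then randomized response on
$\{\theta_+,\theta_-\}$ with error probability $p$ attains equality for all these
$\beta$.
\end{theorem}

Appendix~\ref{app:other} gives examples, and shows that the range $\beta\le\alpha$
cannot be enlarged.

The proof has two steps. The first exchanges the order of the algorithm and the
noise. We show that applying $K$ \emph{after} the algorithm hides the choice between
$D$ and $D'$ at least as well as flipping that choice at random \emph{before} the
algorithm, with a flip probability whose distribution is determined by $W_\pm$.
This holds for all $f$-divergences, and it makes the objective linear in the
distribution of the privacy loss. The second step solves the linear problem. We
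raise the flip probability continuously from zero, and we compare both directed
divergences with those of randomized response. The two differences satisfy a
coupled differential inequality that prevents either from becoming positive.

\section{Amplification Bounds and Asymptotics}\label{sec:bounds}

Theorem~\ref{thm:main} is easy to evaluate, but the size of the amplification is
not obvious from the sum. In this section, we extract it in two regimes.

\subsection{Small $\varepsilon$}

When $\varepsilon$ is small, sampling multiplies it by a factor that is the same
for every order $\alpha$.

\begin{theorem}\label{thm:small}
In the setting of Theorem~\ref{thm:main}, let
$\eta=\frac12\sum_{j=0}^n\binom nj\frac{(w_j-w_{n-j})^2}{w_j+w_{n-j}}$. Then
\[
 \Postk\le\frac1{\alpha-1}\log\left(1+\eta\,(e^{(\alpha-1)\varepsilon}-1)\right)
 \quad\text{for all }\varepsilon\ge0,
 \qquad \lim_{\varepsilon\to0}\frac{\Postk}{\varepsilon}=\eta .
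\]
\end{theorem}

For a single coin, $\eta=(1-2c)^2$.

\subsection{Many Coordinates or Many Samples}

For fixed $\varepsilon>0$, Theorem~2 of~\cite{IC21} gives
$\varepsilon-\Postk=O(e^{-2(1/2-c)^2d})$. We can now find the true rate, including
its constant. Let
\begin{equation}\label{eq:FH}
 F_\alpha(x)=(1+x)^\alpha(1-x)^{1-\alpha},\qquad
 H_\alpha(x)=\tfrac12\big(F_\alpha(x)+F_\alpha(-x)\big),\qquad -1<x<1,
\end{equation}
so that $H_\alpha(t)=e^{(\alpha-1)\varepsilon}$ by~\eqref{eq:pt}.

\begin{theorem}\label{thm:large}
Fix $c$, $\alpha$ and $\varepsilon>0$. Let $\lambda=\log\frac{1-c}{c}$ and
$g(y)=\big(H_\alpha(t)-H_\alpha(t\tanh y)\big)\cosh y$. As $n=dk\to\infty$,
\[
 \varepsilon-\Postk=\big(C_{n\bmod 2}+o(1)\big)\frac{(4c(1-c))^{n/2}}{\sqrt n},
 \qquad
 C_i=\sqrt{\frac2\pi}\,\frac{e^{-(\alpha-1)\varepsilon}}{\alpha-1}\sum_{m\in\mathbb Z+i/2}g(m\lambda),
\]
and $0<C_0,C_1<\infty$.
\end{theorem}

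Since $4c(1-c)=1-(1-2c)^2<e^{-4(1/2-c)^2}$, the gain decays exponentially faster
than the earlier bound, even when $k=1$.

\section{Validation}\label{sec:valid}

The delicate part of our proof is Lemma~\ref{lem:tangent}, which asserts that a
remainder $\Gamma_s$ is nonnegative and that a coefficient $\nu(s)$ exceeds
$\frac12$. Here we check it directly in one case. The proofs do not depend on this
section.

{\bf Setup.} We take $\alpha=2$. Then $F_2(x)=\frac4{1-x}-3-x$, and every function
in the lemma is rational.

{\bf Results.} The construction in the lemma gives
\[
 \kappa(s)=\frac{3+s^2}{1-s^2},\qquad \nu(s)=1,\qquad
 \Gamma_s(x)=\frac{8\,(x^2-s^2)^2}{(1-s^2)^2(1-x)^2(1+x)} ,
\]
and $\Gamma_s$ is visibly positive on $(-1,1)$ except at $x=\pm s$.
Theorem~\ref{thm:main} also agrees with the experiments of~\cite{IC21} at
$\alpha\in\{5,50\}$, where the numerical optimum could not be told apart from the
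antipodal value.

\section{Conclusion}

We determine the R\'enyi privacy amplification of Bernoulli sampling and all of its
worst cases. The same argument applies to every operation with a symmetric
dominating pair. Two cases remain open: output orders $\beta>\alpha$, and biases
confined to an interval that is not centered at $\frac12$. In the first, randomized
response is no longer always worst. In the second, Theorem~\ref{thm:general} gives
an upper bound that we do not claim is tight.

\begin{thebibliography}{99}\small
\bibitem{BBG18} B. Balle, G. Barthe, and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. \emph{NeurIPS}, 2018.
\bibitem{BBGG19} B. Balle, G. Barthe, M. Gaboardi, and J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. \emph{NeurIPS}, 2019.
\bibitem{Bla53} D. Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24, 1953.
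\bibitem{CPW18} F. P. Calmon, Y. Polyanskiy, and Y. Wu. Strong data processing inequalities for input constrained additive noise channels. \emph{IEEE Trans. Inf. Theory}, 64, 2018.
\bibitem{DRS22} J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B}, 84, 2022.
\bibitem{DR14} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9, 2014.
\bibitem{FMTT18} V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. \emph{FOCS}, 2018.
\bibitem{Gro75} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97, 1975.
\bibitem{GSOS25} L. Grosse, S. Saeidian, T. J. Oechtering, and M. Skoglund. Bounds on the privacy amplification of arbitrary channels via the contraction of $f_\alpha$-divergence. arXiv:2501.11473, 2025.
\bibitem{HV11} P. Harremo\"es and I. Vajda. On pairs of $f$-divergences and their joint range. \emph{IEEE Trans. Inf. Theory}, 57, 2011.
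\bibitem{IC21} J. Imola and K. Chaudhuri. Privacy amplification by Bernoulli sampling. arXiv:2105.10594, 2021.
\bibitem{Jam06} G. J. O. Jameson. Counting zeros of generalised polynomials: Descartes' rule of signs and Laguerre's extensions. \emph{Math. Gazette}, 90, 2006.
\bibitem{KOV15} P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. \emph{ICML}, 2015.
\bibitem{KS66} S. Karlin and W. J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{Mir17} I. Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.
\bibitem{OP22} O. Ordentlich and Y. Polyanskiy. Strong data processing constant is achieved by binary inputs. \emph{IEEE Trans. Inf. Theory}, 68, 2022.
\bibitem{PBTB26} C. Pierquin, A. Bellet, M. Tommasi, and M. Boussard. Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895, 2026.
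\bibitem{PW25} Y. Polyanskiy and Y. Wu. \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.
\bibitem{RU08} T. Richardson and R. Urbanke. \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{VEG26} A. Vandenbroucque, A. R. Esposito, and M. Gastpar. Contraction of R\'enyi divergences for discrete channels. arXiv:2609.34570, 2026.
\bibitem{Yad26} A. K. Yadav. On strong data processing coefficients for Jeffreys-R\'enyi divergences. arXiv:2612.13851, 2026.
\bibitem{ZDW22} Y. Zhu, J. Dong, and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. \emph{AISTATS}, 2022.
\end{thebibliography}

\appendix
\section*{Overview}
Appendix~\ref{app:defs} sets up the notation and standard facts used in the proofs.
Appendix~\ref{app:other} applies Theorem~\ref{thm:general} to other operations and
discusses higher orders. We review related work in Appendix~\ref{app:related}, and
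we prove all results in Appendix~\ref{app:proofs}.

\section{Omitted Definitions}\label{app:defs}

It is convenient to describe a pair of distributions relative to its midpoint.

\begin{defn} (Score):
For a pair $(P,Q)$, let $M=\frac12(P+Q)$. The {\bf score} of the pair is the
function $\tau$ with $dP=(1+\tau)\,dM$ and $dQ=(1-\tau)\,dM$. We regard it as a
random variable under $M$.
\end{defn}

The score lies in $[-1,1]$ and has mean zero. If $P$ and $Q$ are mutually absolutely
continuous, as feasible pairs are, we may take $|\tau|<1$ everywhere. For such a
pair and a convex $G:(-1,1)\to[0,\infty)$, put
\[
 D_G(P,Q)=\E\,G(\tau).
\]
Up to an additive constant, this is the $f$-divergence with
$f(r)=\frac{r+1}2G(\frac{r-1}{r+1})$. It is therefore {\bf jointly convex} and
satisfies the {\bf data processing inequality}~\cite[Chapter~7]{PW25}. For the
function in~\eqref{eq:FH}, we have $D_{F_\alpha}(P,Q)=e^{(\alpha-1)R_\alpha(P,Q)}$.
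With $x=\tanh y$ and $b=2\alpha-1>1$,
\begin{equation}\label{eq:hyp}
 F_\alpha(x)=\frac{e^{by}}{\cosh y},\qquad H_\alpha(x)=\frac{\cosh by}{\cosh y},\qquad
 F_\alpha''(x)=(b^2-1)\,e^{by}\cosh^3y>0 .
\end{equation}
In terms of the score, feasibility reads
\begin{equation}\label{eq:feas}
 \E F_\alpha(\tau)\le H_\alpha(t),\qquad \E F_\alpha(-\tau)\le H_\alpha(t).
\end{equation}

We always write $\zeta$ for the score of a symmetric pair $(W_+,W_-)$. The
involution preserves the midpoint and negates the score, so $\zeta$ and $-\zeta$
have the same distribution. The pair on the right side of~\eqref{eq:general} has the
same midpoint and has score $t\zeta$. Thus
\begin{equation}\label{eq:rr}
 R_\beta\big((1-p)W_++pW_-,\ pW_++(1-p)W_-\big)=\frac1{\beta-1}\log\E H_\beta(t|\zeta|).
\end{equation}

\begin{defn} ($T_\rho$ and $\calL$):
For $0\le\rho\le1$ and a function $G$ on $(-1,1)$, let
\[
 T_\rho G(x)=\frac{1+\rho}2\,G(\rho x)+\frac{1-\rho}2\,G(-\rho x).
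\]
For differentiable $G$, let $\calL G(x)=xG'(x)+\frac12\big(G(x)-G(-x)\big)$.
\end{defn}

We have $T_\rho G(x)=G(\rho x)$ for even $G$, and $T_\rho G(x)=\rho G(\rho x)$ for
odd $G$. Checking these two cases gives
\begin{equation}\label{eq:gen}
 \rho\,\frac{\partial}{\partial\rho}T_\rho G=T_\rho\calL G .
\end{equation}

Finally, we use {\bf Descartes' rule of signs} for exponential sums~\cite{Jam06}.
If $\gamma_1<\dots<\gamma_m$ and the real numbers $a_i$ are not all zero, then the
number of real zeros of $\sum_ia_ie^{\gamma_iy}$, counted with multiplicity, is at
most the number of sign changes in $(a_1,\dots,a_m)$. In particular, it is at most
$m-1$.

\section{The Amplification Picture for Other Operations and Orders}\label{app:other}

To apply Theorem~\ref{thm:general}, one only needs a dominating pair. The following
two constructions are standard; the first is the simulation from randomized response
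that underlies the optimal composition theorem~\cite{KOV15}.

\begin{lemma}\label{lem:dom}
In each case below, $(W_+,W_-)$ is symmetric and dominates $K$.
\begin{enumerate}
\item[(a)] $K$ outputs $n$ bits. Given the input and the earlier bits, bit $i$
equals $1$ with a probability in $[c_i,1-c_i]$, where $0<c_i<\frac12$. Here
$W_+=\bigotimes_i\Bern(1-c_i)$ and $W_-=\bigotimes_i\Bern(c_i)$.
\item[(b)] $K$ outputs $k$ independent samples from $\mathcal N(\theta,\sigma^2I)$,
where $\theta$ ranges over a compact subset of $\R^d$ of diameter $\Delta>0$. Here
$W_\pm=K(\theta_\pm)$ for two points of the set at distance $\Delta$.
\end{enumerate}
\end{lemma}

By part (a), the value~\eqref{eq:main} is still an upper bound when the $n$ bits come
from a Bayesian network or an autoregressive model with conditional probabilities in
$[c,1-c]$. Part (a) also gives the exact amplification of Bernoulli sampling on any
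box $\prod_i[c_i,1-c_i]$. Part (b) gives the exact amplification of Gaussian
sampling: it is~\eqref{eq:rr} with $\zeta$ replaced by $\tanh Y$, where
$Y\sim\mathcal N(v,v)$ and $v=k\Delta^2/(4\sigma^2)$.

At orders above $\alpha$ the picture changes, because an algorithm can place a
large privacy loss on a rare event.

\begin{theorem}\label{thm:higher}
Fix $1<\alpha<\beta<\infty$, $\varepsilon>0$ and $c$. If $dk$ is large enough,
then~\eqref{eq:general} fails for $K=B_k$, $W_+=B_k((1-c)\one)$, $W_-=B_k(c\one)$
and some $(\alpha,\varepsilon)$-RDP algorithm.
\end{theorem}

\section{Related Work}\label{app:related}

Earlier work falls into three groups. The first studies amplification by
post-processing. The problem we solve, the antipodal candidate, and the evaluation of
its divergence as a binomial sum are all due to Imola and Chaudhuri~\cite{IC21}.
Balle et al.~\cite{BBGG19} derive amplification from mixing conditions on a Markov
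operator, and Grosse et al.~\cite{GSOS25} bound the R\'enyi amplification of discrete
channels through Pinsker-type inequalities. Pierquin et al.~\cite{PBTB26} study the
release of synthetic data from a private linear generator. We place no condition on
the algorithm beyond RDP and its range, and we obtain an equality.

The second group studies strong data processing constants. Ordentlich and
Polyanskiy~\cite{OP22} show that two-point inputs determine these constants for
$f$-divergences. Vandenbroucque, Esposito and Gastpar~\cite{VEG26} prove the same for
R\'enyi divergences, and show that binary randomized response has the largest constant
among locally private channels. Yadav~\cite{Yad26} treats the sum of the two directed
divergences. These results concern the best linear bound. We find the whole nonlinear
curve, in the spirit of~\cite{CPW18}, under the two constraints that RDP imposes. This
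requires finding the optimal weights as well as the optimal support.

The third group supplies our tools. Splitting a pair of distributions into two-point
pairs is the idea behind~\cite{HV11,OP22}. Dominating pairs are standard in privacy
accounting~\cite{KOV15,DRS22,ZDW22}, and viewing a symmetric pair as a mixture of
binary symmetric channels is standard in coding theory~\cite{RU08}. Bounding an
expectation by a doubly tangent function is the classical method for moment
problems~\cite{KS66}, and differentiating along a noise semigroup is familiar from
hypercontractivity~\cite{Gro75}. We have not seen Lemmas~\ref{lem:exchange},
\ref{lem:compare} or~\ref{lem:tangent} elsewhere.

\section{Proofs}\label{app:proofs}

We first deduce Theorems~\ref{thm:general} and~\ref{thm:main} from
Lemmas~\ref{lem:dom}, \ref{lem:exchange} and~\ref{lem:compare}. We then prove the
lemmas and the remaining theorems.

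\begin{proof}[Proof of Theorem~\ref{thm:general}]
If $\varepsilon=0$, both sides vanish, so let $\varepsilon>0$. Let $(P,Q)$ be a
feasible pair with score $\tau$, and take $\zeta$ independent of $\tau$. We apply
Lemma~\ref{lem:exchange}, and then Lemma~\ref{lem:compare} with $\rho=|\zeta|$:
\begin{equation}\label{eq:chain}
 e^{(\beta-1)R_\beta(K(P),K(Q))}\le\E\,T_{|\zeta|}F_\beta(\tau)\le\E H_\beta(t|\zeta|).
\end{equation}
By~\eqref{eq:rr}, this proves~\eqref{eq:general}. If $W_\pm=K(\theta_\pm)$, then
randomized response on $\{\theta_+,\theta_-\}$ is $(\alpha,\varepsilon)$-RDP, and $K$
maps its two output distributions to the pair in~\eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:dom}(a), the pair $W_+=B_k((1-c)\one)$, $W_-=B_k(c\one)$ is
symmetric and dominates $B_k$. A string with $j$ ones has mass $w_{n-j}$ under $W_+$
and $w_j$ under $W_-$. Theorem~\ref{thm:general} with $\beta=\alpha$ now
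gives~\eqref{eq:main}. All antipodal pairs attain this value, since their output
distributions differ only by complementing some of the bits.

Conversely, let $\varepsilon>0$, and suppose that a feasible $(P,Q)$ attains the
supremum. Then both inequalities in~\eqref{eq:chain} are equalities for
$\beta=\alpha$. The all-ones string has $0<|\zeta|<1$, so Lemma~\ref{lem:compare}
forces $|\tau|=t$ almost surely. As $\E\tau=0$, each sign has probability $\frac12$.
Let $\mu_\pm$ be $M$ conditioned on $\tau=\pm t$. Then
\[
 P=(1-p)\mu_++p\mu_-,\qquad Q=p\mu_++(1-p)\mu_- .
\]
Therefore $(B_k(P),B_k(Q))$ is the average, over $(\theta,\theta')\sim\mu_+\otimes\mu_-$,
of the pairs
\[
 (P_1,Q_1)=\big((1-p)B_k(\theta)+pB_k(\theta'),\ pB_k(\theta)+(1-p)B_k(\theta')\big).
\]
Let $(P_0,Q_0)$ be the pair in~\eqref{eq:general}. Each $(P_1,Q_1)$ is the image of
$(P_0,Q_0)$ under the map $S$ of Definition~\ref{def:dom}, so
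$D_{F_\alpha}(P_1,Q_1)\le D_{F_\alpha}(P_0,Q_0)$. By joint convexity and the
optimality of $(P,Q)$, equality holds for almost every $(\theta,\theta')$.

Fix such $(\theta,\theta')$ and let $\ell_i=P_i/Q_i$. Draw $Y_0\sim Q_0$ and then
$Y_1\sim S(Y_0)$. We have $\ell_1(Y_1)=\E[\ell_0(Y_0)\mid Y_1]$ and
$\E\,\ell_1(Y_1)^\alpha=\E\,\ell_0(Y_0)^\alpha$. Strict convexity gives
$\ell_1(Y_1)=\ell_0(Y_0)$ almost surely. Since $Q_0$ and $Q_1$ have full support,
$\max\ell_1=\max\ell_0$. Now $\ell_1$ and $\ell_0$ are obtained from
$B_k(\theta)/B_k(\theta')$ and $W_+/W_-$ by the same strictly increasing map
$r\mapsto\frac{(1-p)r+p}{pr+1-p}$. So these two ratios have the same maximum:
\[
 \prod_{i=1}^d\max\left\{\frac{\theta_i}{\theta_i'},\frac{1-\theta_i}{1-\theta_i'}\right\}^k
 =\left(\frac{1-c}c\right)^{dk}.
\]
Each maximum on the left is at most $\frac{1-c}c$, with equality only if
$\{\theta_i,\theta_i'\}=\{c,1-c\}$. Thus, almost surely, $\theta$ is a corner and
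$\theta=\one-\theta'$. Independent random vectors that are almost surely equal are
constant. Hence $\mu_+=\delta_z$ and $\mu_-=\delta_{\one-z}$ for a corner $z$.
\end{proof}

The next lemma moves the noise in front of the algorithm. To read it this way, note
that swapping $P$ and $Q$ with probability $\frac{1-\rho}2$ turns the score $\tau$
into $\rho\tau$. So $\E\,T_\rho G(\tau)$ is a weighted average of the two directed
divergences of the resulting pair.

\begin{lemma}\label{lem:exchange}
Let $K$ be dominated by a symmetric pair with score $\zeta$. Let $P,Q$ be mutually
absolutely continuous with score $\tau$, taken independent of $\zeta$. For every
convex $G:(-1,1)\to[0,\infty)$,
\[
 D_G(K(P),K(Q))\le\E\,T_{|\zeta|}G(\tau).
\]
\end{lemma}

\begin{proof}
Let $\widetilde G(x)=\E\,T_{|\zeta|}G(x)$. Because $\zeta$ is symmetric,
\begin{equation}\label{eq:tilde}
 \widetilde G(x)=\E\big[(1+\zeta)G(x\zeta)\big],\qquad
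 \widetilde G(-x)=\E\big[(1-\zeta)G(x\zeta)\big].
\end{equation}
We must show that $D_G(K(P),K(Q))\le\int\widetilde G(\tau)\,dM$.

Suppose first that $M$ is supported on two points $\theta,\theta'$, with
$\tau(\theta)=a>0$ and $\tau(\theta')=-a'<0$. Since $\tau$ has mean zero, $M$ equals
\begin{equation}\label{eq:two}
 M_{\theta\theta'}=\frac{a'\delta_\theta+a\,\delta_{\theta'}}{a+a'} .
\end{equation}
By data processing, replacing $K(\theta),K(\theta')$ with $W_+,W_-$ cannot decrease
the output divergence. After this replacement, the two output distributions have
densities $m+h$ and $m-h$ with respect to $\frac12(W_++W_-)$, where
\[
 m=\frac{a'(1+\zeta)+a(1-\zeta)}{a+a'},\qquad
 h=\frac{2aa'\zeta}{a+a'}=\frac{a'(1+\zeta)\cdot a\zeta+a(1-\zeta)\cdot a'\zeta}{a+a'} .
\]
Their divergence is $\E[m\,G(h/m)]$. The last expression for $h$ shows that $h/m$ is
a convex combination of $a\zeta$ and $a'\zeta$. Hence
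\[
 m\,G(h/m)\le\frac{a'(1+\zeta)\,G(a\zeta)+a(1-\zeta)\,G(a'\zeta)}{a+a'} .
\]
By~\eqref{eq:tilde}, the right side has expectation
$\frac{a'\widetilde G(a)+a\widetilde G(-a')}{a+a'}=\int\widetilde G(\tau)\,dM_{\theta\theta'}$,
as required.

Now let $M$ be arbitrary. If $P=Q$, both sides equal $G(0)$. Otherwise, let
$M_+,M_0,M_-$ be the restrictions of $M$ to $\{\tau>0\}$, $\{\tau=0\}$,
$\{\tau<0\}$, and let $v=\int\tau\,dM_+=-\int\tau\,dM_->0$. Define
\[
 \omega(d\theta,d\theta')=\frac{\tau(\theta)-\tau(\theta')}{v}\,M_+(d\theta)\,M_-(d\theta').
\]
With $M_{\theta\theta'}$ as in~\eqref{eq:two}, for $a=\tau(\theta)$ and
$a'=-\tau(\theta')$, direct integration gives $\int M_{\theta\theta'}\,d\omega=M_++M_-$.
In particular, the masses of $\omega$ and $M_0$ add up to one. Multiplying by
$1\pm\tau$, we see that $(P,Q)$ is a mixture of the two-point pairs
$((1+\tau)M_{\theta\theta'},(1-\tau)M_{\theta\theta'})$, weighted by $\omega$, and the
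pairs $(\delta_\theta,\delta_\theta)$, weighted by $M_0$. The latter have output
divergence $G(0)=\widetilde G(0)$. Joint convexity and the two-point case give
\[
 D_G(K(P),K(Q))\le\iint\widetilde G(\tau)\,dM_{\theta\theta'}\,d\omega+\int\widetilde G(\tau)\,dM_0
 =\int\widetilde G(\tau)\,dM. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compare}
Let $0<t<1$, and let $\tau$ be a mean-zero random variable in $(-1,1)$
satisfying~\eqref{eq:feas}. For all $0\le\rho\le1$ and $1<\beta\le\alpha$,
\[
 \E\,T_\rho F_\beta(\tau)\le H_\beta(\rho t).
\]
If $0<\rho<1$, the inequality is strict unless $|\tau|=t$ almost surely.
\end{lemma}

\begin{proof}
At $\rho=0$ both sides equal $1$, so let $\rho>0$. Write $F=F_\alpha$ and
$H=H_\alpha$. Let $\tau_\rho$ equal $\rho\tau$ times an independent sign, which is
positive with probability $\frac{1+\rho}2$. Then $\E\tau_\rho=0$ and
$\E\,T_\rho G(\pm\tau)=\E\,G(\pm\tau_\rho)$. Define
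\[
 U(\rho)=\E F(\tau_\rho)-H(\rho t),\qquad V(\rho)=\E F(-\tau_\rho)-H(\rho t).
\]
By~\eqref{eq:feas}, $U(1)\le0$ and $V(1)\le0$. Convexity gives
$0\le F(\pm\rho\tau)\le1+F(\pm\tau)$, so $U$ and $V$ are continuous on $(0,1]$ by
dominated convergence. On $(0,1)$ we may differentiate under the expectation, since
$|\rho\tau|\le\rho$. By~\eqref{eq:gen}, with $s=\rho t$,
\[
 \rho U'(\rho)=\E\,\calL F(\tau_\rho)-sH'(s).
\]

We now apply Lemma~\ref{lem:tangent} at this $s$. The even part of $\calL F$ is
$xH'(x)$, so averaging~\eqref{eq:tangent} over $x=\pm s$ gives
$sH'(s)=(\kappa-\nu)H(s)+u$. Subtract this from the expectation of~\eqref{eq:tangent}
at $x=\tau_\rho$. This gives the first identity below, and the same argument for
$-\tau$ gives the second:
\begin{equation}\label{eq:ode}
 \rho U'=\kappa U-\nu V+\E\,\Gamma_s(\tau_\rho),\qquad
 \rho V'=\kappa V-\nu U+\E\,\Gamma_s(-\tau_\rho).
\end{equation}
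Fix $\rho_0\in(0,1)$. For $\rho_0\le\rho\le1$, let
\[
 I(\rho)=\int_{\rho_0}^\rho\kappa(rt)\frac{dr}r,\qquad
 N(\rho)=\int_{\rho_0}^\rho\nu(rt)\frac{dr}r\ge0,\qquad
 \Phi=e^{-I}\,(U\cosh N+V\sinh N).
\]
When we differentiate $\Phi$ and use~\eqref{eq:ode}, the terms containing $U$ and $V$
cancel, leaving
\[
 \rho\,\Phi'=e^{-I}\big(\E\,\Gamma_s(\tau_\rho)\cosh N+\E\,\Gamma_s(-\tau_\rho)\sinh N\big)\ge0 .
\]
Therefore $U(\rho_0)=\Phi(\rho_0)\le\Phi(1)\le0$, where the last step uses
$\sinh N(1)\ge0$. If $\Pr[|\tau|\ne t]>0$, then $\E\,\Gamma_s(\tau_\rho)>0$
throughout, and so $U(\rho_0)<0$. Replacing $\tau$ by $-\tau$ gives the same
conclusions for $V$. This proves the lemma for $\beta=\alpha$.

For $\beta<\alpha$, apply Lemma~\ref{lem:order} with $s=\rho t$. Take the expectation
at $x=\tau_\rho$, and subtract the average of the two equalities at $x=\pm s$. This
gives
\[
 \E F_\beta(\tau_\rho)-H_\beta(\rho t)\le\lambda_1U(\rho)+\lambda_2V(\rho)
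\]
with $\lambda_1,\lambda_2>0$, and both claims follow.
\end{proof}

\begin{lemma}\label{lem:tangent}
Let $\alpha>1$ and $F=F_\alpha$. There are continuous real functions
$\kappa,\nu,u,v$ of $s\in(0,1)$, with $\nu>\frac12$, such that
\begin{equation}\label{eq:tangent}
 \calL F(x)=\kappa F(x)-\nu F(-x)+u+vx+\Gamma_s(x),\qquad -1<x<1,
\end{equation}
where $\Gamma_s(\pm s)=0$ and $\Gamma_s(x)>0$ for all other $x$.
\end{lemma}

\begin{proof}
Put $x=\tanh y$ and $b=2\alpha-1$. A dot denotes $d/dy$, so that
$d/dx=\cosh^2y\;d/dy$. By~\eqref{eq:hyp}, $F(\pm x)=H\pm xJ$, where
\[
 H=\frac{\cosh by}{\cosh y},\qquad J=\frac{\sinh by}{\sinh y}
\]
are smooth and even, with $H=1$ and $J=b$ at $y=0$. For $y>0$,
\begin{equation}\label{eq:HJ}
 \dot H=(bJ-H)\tanh y>0,\qquad \dot J=(bH-J)\coth y>0 .
\end{equation}
The two signs are equivalent to $b\tanh by>\tanh y$ and $b\tanh y>\tanh by$. These
hold because $b>1$ and $\tanh$ is increasing and strictly concave on $[0,\infty)$.

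\emph{Choice of the coefficients.} By the definition of $\calL$, we have
$\calL F=F+X+xY$, with the even functions
\begin{align*}
 X&=x\frac{dH}{dx}-H=b\sinh by\,\sinh y-\cosh by\,\cosh y,\\
 Y&=\frac{d(xJ)}{dx}=b\cosh by\,\cosh y-\sinh by\,\sinh y .
\end{align*}
Their derivatives are $\dot X=(b^2-1)H\sinh y\cosh y$ and
$\dot Y=(b^2-1)J\sinh y\cosh y$. Let $y_0>0$ satisfy $\tanh y_0=s$. Evaluating
everything at $y_0$, define the constants
\[
 q_1=\frac{\dot X}{\dot H}=\frac{(b^2-1)H\cosh^2y_0}{bJ-H},\qquad
 q_2=\frac{\dot Y}{\dot J}=\frac{(b^2-1)J\sinh^2y_0}{bH-J},
\]
together with $u=X-q_1H$ and $v=Y-q_2J$. Then set
\[
 \Gamma_s=(X-q_1H-u)+x\,(Y-q_2J-v),\qquad
 \kappa=1+\frac{q_1+q_2}2,\qquad \nu=\frac{q_2-q_1}2 .
\]
Since $q_1H+q_2xJ=\frac{q_1+q_2}2F(x)-\frac{q_2-q_1}2F(-x)$,
identity~\eqref{eq:tangent} holds. The coefficients are continuous in $s$. Each
bracket in $\Gamma_s$ is even and vanishes at $y_0$ together with its derivative.
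Thus $\Gamma_s$ has zeros of multiplicity at least two at $y_0$ and at $-y_0$.

\emph{The bound on $\nu$.} Using $H^2\cosh^2y-J^2\sinh^2y=1$, we find that at $y_0$,
\[
 q_2-q_1=\frac{(b^2-1)(HJ-b)}{(bJ-H)(bH-J)}=1+\frac{Z}{(bJ-H)(bH-J)},
\]
where $Z=b(H^2+J^2)-2HJ-b(b^2-1)$. The function $Z$ vanishes at $y=0$. For $y>0$,
\eqref{eq:HJ} gives
\[
 \dot Z=2(bH-J)\dot H+2(bJ-H)\dot J>0 .
\]
Hence $Z>0$ at $y_0$, and $\nu>\frac12$.

\emph{The sign of $\Gamma_s$.} From~\eqref{eq:hyp},
\begin{align*}
 \cosh y\cdot\calL F&=e^{by}\,(b\sinh y\cosh y-\sinh^2y)+\sinh by\\
 &=\frac{b-1}4e^{(b+2)y}+e^{by}-\frac{b+1}4e^{(b-2)y}-\frac12e^{-by}.
\end{align*}
Consequently,
\[
 \cosh y\cdot\Gamma_s=\frac{b-1}4e^{(b+2)y}+(1-\kappa)e^{by}-\frac{b+1}4e^{(b-2)y}
 -\frac{u+v}2e^{y}-\frac{u-v}2e^{-y}+\Big(\nu-\frac12\Big)e^{-by}.
\]
There are at most six distinct exponents, so there are at most five real zeros,
counted with multiplicity. Because $b>1$, the exponent $b+2$ is strictly the largest
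and $-b$ is strictly the smallest. Both have positive coefficients. The sum is
therefore positive for large $|y|$, and its number of zeros is even. We have already
found four, so $\pm y_0$ are double zeros and there are no others. The sum never
changes sign, and it is positive away from $\pm y_0$.
\end{proof}

\begin{lemma}\label{lem:order}
Let $1<\beta<\alpha$ and $0<s<1$. There are $\lambda_1,\lambda_2>0$ and $u,v\in\R$
such that
\[
 F_\beta(x)\le\lambda_1F_\alpha(x)+\lambda_2F_\alpha(-x)+u+vx,\qquad -1<x<1,
\]
with equality at $x=\pm s$.
\end{lemma}

\begin{proof}
Let $b=2\alpha-1$, $b'=2\beta-1$ and $\tanh y_0=s$. Choose four coefficients so that
\[
 \Psi(y)=\lambda_2e^{-by}+a_1e^{-y}+a_2e^{y}-e^{b'y}+\lambda_1e^{by}
\]
and its derivative vanish at $\pm y_0$. This linear system is nonsingular, because a
nonzero sum of four exponentials cannot have four zeros. The exponents are listed in
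increasing order, and $\Psi$ has at least four zeros. By Descartes' rule, the five
coefficients are nonzero and alternate in sign, and there are no further zeros. The
fourth coefficient is negative, so $\lambda_1,\lambda_2>0$. Both zeros are double, so
$\Psi\ge0$. Dividing by $\cosh y$ and using $e^{\pm y}/\cosh y=1\pm x$ completes the
proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
(a) Complementing all bits exchanges $W_+$ and $W_-$. For $q,q'\in[c_i,1-c_i]$, let
\[
 \phi_i(q,q')=\frac{(1-c_i)q-c_iq'}{1-2c_i}.
\]
This is nonnegative, and $1-\phi_i(q,q')=\phi_i(1-q,1-q')$, so it lies in $[0,1]$. Fix
$\theta,\theta'$. The map $S$ reads bits $\xi_1,\dots,\xi_n$ and writes its output one
bit at a time. At step $i$, let $q,q'$ be the probabilities of a $1$ under
$K(\theta),K(\theta')$, given the bits written so far. Write a $1$ with probability
$\phi_i(q,q')$ if $\xi_i=1$, and with probability $\phi_i(q',q)$ if $\xi_i=0$. Under
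either $W_+$ or $W_-$, the bit $\xi_i$ is independent of the past. Moreover,
\[
 (1-c_i)\phi_i(q,q')+c_i\phi_i(q',q)=q,\qquad c_i\phi_i(q,q')+(1-c_i)\phi_i(q',q)=q'.
\]
Hence $S(W_+)=K(\theta)$ and $S(W_-)=K(\theta')$.

(b) Reflecting each sample through $\frac12(\theta_++\theta_-)$ exchanges $W_+$ and
$W_-$. The map $S$ treats each sample $x$ separately. It computes
$\xi=\langle x-\frac12(\theta_++\theta_-),\,\theta_+-\theta_-\rangle/\Delta$, which has
distribution $\mathcal N(\pm\Delta/2,\sigma^2)$ under $W_\pm$. With
$e=(\theta-\theta')/\Delta$, it outputs $\frac12(\theta+\theta')+\xi e$ plus independent
centered Gaussian noise of covariance $\sigma^2(I-ee^{\mathsf T})$. This is a valid
covariance because $\|e\|\le1$. The output has distribution
$\mathcal N(\theta,\sigma^2I)$ under $W_+$ and $\mathcal N(\theta',\sigma^2I)$ under $W_-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
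Write $H=H_\alpha$, and let $\zeta$ be the score of the pair $W_\pm$ from the proof
of Theorem~\ref{thm:main}. Then $\eta=\E\zeta^2$, and by~\eqref{eq:rr},
\begin{equation}\label{eq:postH}
 e^{(\alpha-1)\Postk}=\E H(t\zeta).
\end{equation}
Taylor's formula gives $H(x)=1+x^2\psi(x)$, where
$\psi(x)=\int_0^1(1-r)H''(rx)\,dr$. By~\eqref{eq:hyp},
$H''=(b^2-1)\cosh by\,\cosh^3y$. So $\psi$ is positive, even, continuous and
increasing in $|x|$. For $t>0$, it follows that
\[
 \frac{e^{(\alpha-1)\Postk}-1}{e^{(\alpha-1)\varepsilon}-1}
 =\E\left[\zeta^2\,\frac{\psi(t\zeta)}{\psi(t)}\right]\le\eta ,
\]
and the middle expression tends to $\eta$ as $t\to0$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Consider a string with $j$ ones, and put $m=\frac n2-j$. Its mass under
$\frac12(W_++W_-)$ is $(c(1-c))^{n/2}\cosh(m\lambda)$, and its score is
$-\tanh(m\lambda)$. By~\eqref{eq:postH},
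\[
 \Delta_n:=e^{(\alpha-1)\varepsilon}-e^{(\alpha-1)\Postk}
 =\frac{(4c(1-c))^{n/2}}{\sqrt n}\sum_{m\in\mathbb Z+n/2}\frac{\sqrt n}{2^n}\binom n{n/2-m}\,g(m\lambda),
\]
where binomial coefficients out of range are zero. By Stirling's formula, the weights
$\sqrt n\,2^{-n}\binom n{n/2-m}$ are uniformly bounded. For fixed $m$, they tend to
$\sqrt{2/\pi}$ along the integers $n$ of the matching parity. Since $H_\alpha$ is even
and strictly convex,
\[
 0<g(y)\le tH_\alpha'(t)\,(1-\tanh|y|)\cosh y=tH_\alpha'(t)\,e^{-|y|}.
\]
Thus $0<C_i<\infty$, and dominated convergence applies to the sum along each parity.
In particular, $\Delta_n\to0$. The theorem follows from
\[
 \varepsilon-\Postk=-\frac{\log\left(1-e^{-(\alpha-1)\varepsilon}\Delta_n\right)}{\alpha-1}
 =(1+o(1))\,\frac{e^{-(\alpha-1)\varepsilon}}{\alpha-1}\,\Delta_n . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:higher}]
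Choose $\gamma$ with $1-\frac1\alpha<\gamma<1-\frac1\beta$. For $0<q<1$, let $P$ and $Q$
put masses $q^\gamma$ and $q$ on $(1-c)\one$, and their remaining mass on $c\one$. As
$q\to0$,
\[
 q^{\gamma\alpha+1-\alpha}\to0,\qquad q^{\alpha+\gamma(1-\alpha)}\to0,\qquad
 q^{\gamma\beta+1-\beta}\to\infty .
\]
Hence $R_\alpha(P,Q)\to0$, $R_\alpha(Q,P)\to0$ and $R_\beta(P,Q)\to\infty$. These
divergences do not depend on $d$ or $k$. Fix $q$ so that $(P,Q)$ is feasible and
$R_\beta(P,Q)>r_\beta(p)$.

As $dk\to\infty$, the majority of the output bits converges in distribution to
$\Bern(q^\gamma)$ under $B_k(P)$, and to $\Bern(q)$ under $B_k(Q)$. By data processing,
$R_\beta(B_k(P),B_k(Q))>r_\beta(p)$ for all large $dk$. On the other hand, data
processing bounds the right side of~\eqref{eq:general} by $r_\beta(p)$.
\end{proof}

\end{document}
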